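# Sharp Limits on Mean-Square Damage for Translation-Invariant Fusion under Sparse Integrity Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ identical sensors observing a linear Gaussian process. A fixed but unknown set of at most $p<m/2$ sensors reports arbitrary values. The damage of an attack is the long-run mean-square distance between the fused estimate and the attack-free Kalman estimate. Let $b$ be the noise power of one local estimate. We prove that, among translation-invariant estimators with memory, the least worst-case expected damage is exactly $4pb/(m(m-p))$ when $m\ge 5p$. When $2p<m<5p$, it lies between $1-2/\sqrt m$ and $1$ times $b\sqrt p/(m(\sqrt{m-p}-\sqrt p))$. The upper bounds come from a causal estimator that solves a fractional matching problem. Without attacks, this estimator equals the Kalman filter at all times with any prescribed probability below one. Dropping translation invariance cannot beat the lower bounds uniformly over plants.

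## 1. Introduction

A Kalman filter that fuses many sensors can be ruined by one forged data stream. Han, Mo and Xie [1] proposed a remedy for identical sensors. They write the Kalman estimate as the average of $m$ local estimates, and replace the average by a translation-invariant convex fusion rule. Their rule has bounded damage when $2p<m$, and it returns the Kalman estimate when the local estimates are close together. Its penalty parameter trades the damage against the probability of recovering the Kalman estimate.

In this article we ask how far the damage can be reduced. The compromised set in [1] is constant over time, so an estimator can use its memory to test which sensors are consistent with each other. The attacker may pass every test, or may fail some on purpose to discredit benign sensors. We study this game under a long-run mean-square criterion, with no restriction on what the attacker knows.

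*Related Work*: Fawzi, Tabuada and Diggavi [2] characterized secure estimation for noiseless systems. Liu, Mo and Garone [3] extended the local decomposition to non-identical sensors. Against causal attackers, Mishra et al. [4] use a subset search to match the worst Kalman predictor based on $m-p$ sensors. Their criterion is the prediction error of the state, whereas ours is the displacement of the filtered estimate. Ren et al. [5] obtain optimal error exponents for a static state.

The closest results are in robust statistics. Chen, Ding, Majid and McKelvie [6] recover the empirical mean of a clean Gaussian sample from a corrupted copy. For $m$ samples in dimension $N$, Iverson, Kamath, Mouzakis and Smith [7] show that $p$ replacements can move any rate-optimal mean estimator by $\Omega(p/m+\sqrt{pN}/m)$. By [6], this is tight up to logarithms for $p/m<1/3$. These results give orders of magnitude. With time playing the role of dimension, we find the constant and follow it up to the breakdown point.

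Several ingredients have precedents. Sign reversal is a known stealthy attack [8]. Gupta, Hopkins and Price [9] reflect vertices of a simplex to obtain sharp constants for bounded-covariance distributions under vanishing contamination. Matchings in a graph of conflicts are used in fault diagnosis [10], and our balanced matching is a version of the matching skeleton of [11].

The contribution of this work is the constant

$$
D=\begin{cases}\dfrac{4p}{m(m-p)}, & m\ge 5p,\\[3mm] \dfrac{\sqrt p}{m(\sqrt{m-p}-\sqrt p)}, & 2p<m<5p.\end{cases}\tag{1}
$$

For every plant in the model of [1], we construct an estimator with damage at most $Db$. No translation-invariant estimator does better when $m\ge5p$, and none goes below $(1-2/\sqrt m)Db$ otherwise. Up to a corrupted fraction of $1/5$, a worst attack passes all consistency tests. At any larger fixed fraction and for large $m$, the attacker gains by provoking conflicts. The bound $Db$ does not depend on the probability of recovering the Kalman filter.

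Section 2 presents the model and the estimator. Section 3 solves the underlying geometric problem. Section 4 proves the main result, Theorem 3, and compares it with [1]. Section 5 gives numerical values, and Section 6 concludes.

*Notations*: $\|\cdot\|$ is the Euclidean norm and $\mathcal S=\{1,\dots,m\}$. A *simplex* is a list of $m$ points whose pairwise squared distances equal $2$. The standard basis vectors are $e_i$, and $\bar e_{\mathcal J}$ is the average of $e_i$ over $i\in\mathcal J$.

## 2. Problem Setup

### 2.1 System Model

As in [1], let
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=Cx(k)+\varepsilon_i(k),\quad i\in\mathcal S,$$
with $x(k)\in\mathbb R^n$. The Gaussian initial state and the noises $w(k)\sim\mathcal N(0,Q)$ and $\varepsilon_i(k)\sim\mathcal N(0,R)$ are mutually independent. We assume that $R\succ0$, that $(A,C)$ is observable and that $(A,Q^{1/2})$ is controllable.

The steady-state Kalman gain has $m$ equal blocks $G$, and $\bar A=(I-mGC)A$ is stable. The Kalman estimate $\hat x_{KF}$ is the average of the local estimates
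$$\tilde x_i(k)=\bar A\tilde x_i(k-1)+mGy_i(k),$$
which start from a common value. Hence $\tilde x_i=\xi+\eta_i$, where $\xi$ is common to all sensors and
$$\eta_i(k)=\bar A\eta_i(k-1)+mG\varepsilon_i(k),\qquad \eta_i(0)=0.$$
The processes $\eta_i$ are i.i.d. and independent of $\xi$. Their steady-state power is
$$b=\operatorname{tr}B,\qquad B=\bar AB\bar A^\top+m^2GRG^\top .$$

### 2.2 Attack Model

The estimator receives $z_i(k)=\tilde x_i(k)+a_i(k)$. There is a fixed set $\mathcal I$ with $|\mathcal I|=p$ such that $a_i\equiv0$ for $i\notin\mathcal I$. We call the sensors outside $\mathcal I$ benign. The attack is otherwise arbitrary. The estimator knows $b$ and $p$, and $1\le p<m/2$ throughout.

**Definition 1 (Damage).** The damage of an attack on an estimator with output $\hat x$ is
$$J=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|\hat x(k)-\hat x_{KF}(k)\|^2,$$
where $\hat x_{KF}$ is computed from the uncorrupted data.

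**Definition 2 (Translation invariance).** An estimator $g$ maps the sequences $z_1,\dots,z_m$ to a sequence $\hat x$. It is translation invariant if $g(z_1+u,\dots,z_m+u)=g(z_1,\dots,z_m)+u$ for every sequence $u$. A randomized estimator must satisfy this for each value of its independent seed.

This extends the invariance of [1] to rules with memory. It covers the estimator of [1], medians and trimmed means.

### 2.3 A Robust Estimator

Put $r=\sqrt{p/(m-p)}$ and $V=D+1/m$. Thus
$$V=\frac{m+3p}{m(m-p)}\quad(m\ge5p),\qquad V=\frac1{m(1-r)}\quad(m<5p).$$
In both cases $V(m-2p)\ge1$. Fix a threshold $c_0>0$. At time $k\ge1$ the estimator takes three steps.

**Conflict graph.** Let
$$\Delta_{ij}(t)=\sum_{k'=1}^t\big(\|z_i(k')-z_j(k')\|^2-2b\big).$$
Join distinct sensors $i,j$ in the graph $\Gamma(k)$ if $|\Delta_{ij}(t)|>c_0t^{4/5}$ for some $t$ with $2^{\lfloor\log_2k\rfloor}-1\le t\le k$.

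**Balanced matching.** A fractional matching assigns nonnegative masses to the edges so that the total mass $\rho_i$ at each vertex is at most one. Choose one that minimizes $\sum_i(1-\rho_i)^2$, which is a convex quadratic program. Put $\sigma_i=1-\rho_i$ and $d=\sum_i\sigma_i$.

**Fusion.** If $d<m-2p$, output the plain average. Otherwise let $q=1/(Vd)\in(0,1]$, and let $\omega_i\in[0,1]$ be the unique solution of
$$\omega_i(1+q-q\omega_i)=\sigma_i.\tag{2}$$
With $W=\sum_i\omega_i$, output
$$\hat x(k)=\frac1W\sum_i\omega_iz_i(k).\tag{3}$$

This estimator is causal and translation invariant. It needs no search over subsets of sensors.

## 3. Robust Analysis

Over a long window, the clean local estimates form an almost regular simplex whose centroid is the Kalman estimate. This section therefore asks how well the centroid of a simplex can be recovered after $p$ vertices have been moved. We begin with two lemmas.

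**Lemma 1.** *Let $\Gamma$ be a graph with no edge between benign sensors, and take its balanced matching. Let $T=\{i:\sigma_i>0\}$. For $t>0$, let $T_t=\{i:\sigma_i\ge t\}$ and $U_t=T_t\cap\mathcal I$. Then:*

*(i) $T$ contains no edge, and $\sum_{i\in T}\rho_i\le(m-d)/2$.*

*(ii) $d\ge m-2p+2\sum_{i\in\mathcal I}\sigma_i$.*

*(iii) At most $\sum_{i\in U_t}\rho_i$ benign sensors have a neighbor in $T_t$.*

*Proof.* (i) Adding mass to an edge inside $T$ would decrease the objective, so there is no such edge. Hence $\sum_T\rho_i\le m-|T|=m-d-\sum_T\rho_i$.

(ii) Every edge at a benign sensor ends in $\mathcal I$, so $\sum_{i\notin\mathcal I}\rho_i\le\sum_{i\in\mathcal I}\rho_i$. Substitute $\rho_i=1-\sigma_i$.

(iii) Let a benign sensor $l$ be adjacent to $i\in T_t$. By (i), $\rho_l=1$. If an edge $li'$ has positive mass, then $\sigma_{i'}\ge\sigma_i$, since otherwise moving a little mass from $li'$ to $li$ would decrease the objective. Also $i'\in\mathcal I$, because $l$ is benign. So each such $l$ sends a full unit of mass into $U_t$. ∎

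The next lemma is a scalar inequality. Define
$$\theta=\frac pm,\qquad \nu=\frac1{mV},\qquad \alpha=\frac{V(m-2p)-1}2=\frac{1-2\theta-\nu}{2\nu}\ge0 .$$
The two regimes can be parametrized as follows.

- If $\theta\le1/5$, then $\nu\in[1/2,1)$ and $\theta=(1-\nu)/(1+3\nu)$.
- If $\theta>1/5$, then $r\in(1/2,1)$, $\nu=1-r$ and $\theta=r^2/(1+r^2)$.

**Lemma 2.** *Let $\nu\le q\le1$, $0\le u\le\theta$ and $0\le v\le\bar v(q):=(q-\nu)/(2q)$. Put*
$$M_1=u+qv,\qquad M_2=u+q(2+q)v,\qquad X=\alpha+M_2/\nu .$$
*Then*
$$\Phi:=X-M_1-\sqrt{(\theta+v)(X^2+M_2)}\ \ge0 .$$

*Proof.* Write $\tau=\theta+v<1$.

*Step 1: the case $u=\theta$.* Let $H=(1-\tau)(2X+1-M_2)-(1+M_1)^2$. Expansion gives
$$(1-\tau)\big[(X-M_1)^2-\tau(X^2+M_2)\big]=\tau H+\big((1-\tau)X-M_1-\tau\big)^2 .$$
Since $X\ge M_1$, it suffices to show $H\ge0$. At $u=\theta$,
$$H=(1-\theta-v)\Big(\frac1\nu-\theta+\Big(\frac2\nu-1\Big)q(2+q)v\Big)-(1+\theta+qv)^2 .$$
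This is concave in $v$, so we check the two endpoints.

At $v=0$ we have $H=(1-\theta)/\nu-1-3\theta$. This is zero if $\theta\le1/5$, and equals $(1-\theta)r(2r-1)^2/(1-r)\ge0$ otherwise.

At $v=\bar v(q)$, with $t=q-\nu\ge0$,
$$4q\nu H=\big((1-2\theta)q+\nu\big)\big(2-2\theta\nu+(2-\nu)(2+q)t\big)-q\nu(2+2\theta+t)^2 .$$
If $\theta\le1/5$, the right side equals
$$\frac{2(1-\nu)t}{1+3\nu}\Big[(4\nu-1)t^2+2(4\nu^2+2\nu-1)t+(2\nu-1)(2\nu^2+5\nu+1)\Big],$$
which is nonnegative because $\nu\ge1/2$. If $\theta>1/5$, it equals
$$\frac{2r(1-r)}{1+r^2}(q-r)^2(q+1+r)\ge0 .$$

*Step 2: dependence on $u$.* Put $P=X+\nu/2$, $h=\sqrt{\nu^2/4+\nu\alpha}$ and $\chi=(1-\nu)^2-\theta$. Since $M_2=\nu(X-\alpha)$ and $M_1=M_2-q(1+q)v$,
$$\Phi=(1-\nu)(P-\nu/2)+\nu\alpha+q(1+q)v-\sqrt{\tau(P^2-h^2)} .$$
For fixed $q$ and $v$, this is convex in $P\ge h$. The largest admissible $P$, attained at $u=\theta$, is
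$$\bar P=\frac{1-\nu+\nu^2+2q(2+q)v}{2\nu}.$$
The derivative of $\Phi$ at $\bar P$ is nonpositive exactly when
$$(\chi-v)\bar P^2\le(1-\nu)^2h^2,\tag{4}$$
and it vanishes when equality holds. If (4) holds, then $\Phi(P)\ge\Phi(\bar P)\ge0$ by Step 1.

*Step 3: if $\theta\le1/5$, then (4) always holds.* At $v=0$ we have $\bar P^2-h^2=\theta(1+\nu)^2/(4\nu^2)$. So (4) reduces to $1-\nu^2\le1-\nu+\nu^2$, which holds because $\nu\ge1/2$. Moreover,
$$\chi=\frac{\nu(1-\nu)(2-3\nu)}{1+3\nu}\le\frac1{20},\qquad \bar P\ge\frac3{8\nu},\qquad q(2+q)\le3 .$$
The derivative in $v$ of the left side of (4) is therefore at most $(\bar P/\nu)(6/20-3/8)<0$.

*Step 4: $\theta>1/5$ and (4) fails.* Here $v<\chi$, and
$$\chi=\frac{r^4}{1+r^2}<\theta,\qquad h=\frac{1-r^2}{2\sqrt{1+r^2}},$$
$$\Phi=rP-h\sqrt\chi+q(1+q)v-\sqrt{\tau(P^2-h^2)} .$$
Since $r^2-\tau=\chi-v$, the minimum of $\Phi$ over all $P\ge h$ is
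$$q(1+q)v-h\big(\sqrt\chi-\sqrt{\chi-v}\big).$$
This is zero at $v=0$. For $v>0$ it is nonnegative exactly when
$$q(1+q)\big(\sqrt\chi+\sqrt{\chi-v}\big)\ge h.\tag{5}$$
It remains to prove (5). Note that its left side decreases in $v$.

Let $v'$ increase from $v$ to $\chi$, and set $q'=\max\{q,\nu/(1-2v')\}$. Along this path $v'\le\bar v(q')$, and $q'\le1$ because $\nu\le1-2\theta$. Condition (4) fails at the start and holds strictly at the end. So it holds with equality at some $(q_0,v_0)$ with $v_0>v$. At that point $\bar P$ is the minimizer, and Step 1 shows that (5) holds at $(q_0,v_0)$.

If $q_0=q$, monotonicity in $v$ finishes the proof. Otherwise $q_0=\nu/(1-2v_0)$ and $v\le\bar v(q)<v_0$. On the curve $q'=\nu/(1-2v')$, condition (5) reads
$$\nu\big(\sqrt\chi+\sqrt{\chi-v'}\big)-\frac{h(1-2v')^2}{1-2v'+\nu}\ge0 .$$
The left side is concave in $v'$. The inequality holds at $v_0$. At $v'=0$ it is equivalent to $(2r-1)(1+3r-2r^2)\ge0$, which is true. Hence it holds at $v'=\bar v(q)$. This is (5) at $(q,\bar v(q))$, and it implies (5) at $(q,v)$. ∎

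We can now bound the error of the fusion rule.

**Theorem 1 (Achievable radius).** *Let $s_1,\dots,s_m$ be a simplex with centroid $c$, and let $z_i=s_i$ for $i\notin\mathcal I$. Let $\Gamma$ have no edge between benign sensors, and suppose $\|z_i-z_j\|^2=2$ for all distinct nonadjacent $i,j$. Then the weights (2) of $\Gamma$ satisfy*
$$\Big\|\frac1W\sum_i\omega_iz_i-c\Big\|^2\le D .$$

*Proof.* By Lemma 1(ii), $m-2p\le d\le m$, so $\nu\le q\le1$. Take $c$ as the origin and put $2\beta_i=\|z_i\|^2-1+1/m$. Then $\beta_i=0$ for benign $i$. Whenever $i$ and $j$ are equal or nonadjacent,
$$\langle z_i,z_j\rangle=\mathbf 1\{i=j\}-\frac1m+\beta_i+\beta_j.\tag{6}$$
The weights are supported on $T$, which contains no edge. Therefore
$$\Big\|\frac1W\sum_i\omega_iz_i\Big\|^2+\frac1m=\frac{\sum_i\omega_i^2+2W\sum_{i\in\mathcal I}\omega_i\beta_i}{W^2}.\tag{7}$$

We first bound the $\beta_i$ on each set $U_t$. Fix $t>0$, put $\varphi_i=1+q\rho_i$, and define
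$$u=\frac{|U_t|}m,\qquad v=\frac1m\sum_{U_t}\rho_i,\qquad Z=\sum_{U_t}\varphi_i\beta_i,\qquad \zeta=\sum_{U_t}\varphi_iz_i .$$
We have $u\le\theta$, and Lemma 1(i) gives $v\le(m-d)/(2m)=\bar v(q)$. In the notation of Lemma 2, $\sum_{U_t}\varphi_i=mM_1$ and $\sum_{U_t}\varphi_i^2\le mM_2$. So (6) yields
$$\|\zeta\|^2\le m\big[M_2+Z^2-(Z-M_1)^2\big].$$

Let $\ell$ be the number of benign sensors with no neighbor in $T_t$. By Lemma 1(iii), $\ell\ge m(1-\theta-v)>0$. By (6), each of their points has inner product $Z-M_1$ with $\zeta$, and the sum of these points has squared norm $\ell(1-\ell/m)$. Cauchy–Schwarz gives
$$\ell(Z-M_1)^2\le(m-\ell)\big[M_2+Z^2-(Z-M_1)^2\big],$$
and hence
$$Z-M_1-\sqrt{(\theta+v)(Z^2+M_2)}\le0 .$$
The left side is strictly increasing in $Z$, because $\theta+v<1$. Lemma 2 therefore gives $Z\le X$, that is,
$$\sum_{i\in U_t}\Big[\varphi_i\beta_i-V\big(1+q(2+q)\rho_i\big)\Big]\le\alpha.\tag{8}$$

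Next we combine these inequalities. The ratio $\omega_i/\varphi_i\in[0,1]$ is an increasing function of $\sigma_i$ and vanishes when $\sigma_i=0$. On $\mathcal I$ it is thus a nonnegative combination of the indicators of the sets $U_t$, with total coefficient at most one. Since $\alpha\ge0$, (8) implies
$$\sum_{i\in\mathcal I}\omega_i\beta_i\le\alpha+V\sum_{i\in\mathcal I}\frac{\omega_i}{\varphi_i}\big(1+q(2+q)\rho_i\big).$$
By (2), $\rho_i=(1-\omega_i)(1-q\omega_i)$, and expansion gives
$$\sigma_i\varphi_i-\omega_i\big(1+q(2+q)\rho_i\big)=q^3\omega_i^3(1-\omega_i)\ge0 .$$
Together with Lemma 1(ii), this shows
$$\sum_{i\in\mathcal I}\omega_i\beta_i\le\alpha+V\sum_{i\in\mathcal I}\sigma_i\le\frac{Vd-1}2=\frac{1-q}{2q}.$$

Finally, summing (2) gives $q\sum_i\omega_i^2=(1+q)W-d$. The right side of (7) is therefore at most
$$\frac{2W-d}{qW^2}\le\frac1{qd}=V.\qquad∎$$

We next give the converse. For $0\le f\le p$, define
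$$\Lambda(f)=\frac1{m-2p+2f}\left[1+\frac{2f}{m-p}+\frac2{m-p}\sqrt{\frac{pf(m-p+f)}m}\right]-\frac1m,$$
and let $L=\max\{\Lambda(0),\Lambda(1),\dots,\Lambda(p)\}$.

**Theorem 2 (Necessary radius).** *Let $\Pi$ be the affine hull of $e_1,\dots,e_m$. There are points $z_1,\dots,z_m\in\Pi$ and a finite family of simplices in $\Pi$ with the following properties. Each simplex agrees with $z$ in at least $m-p$ positions. The mean squared distance of their centroids from the average centroid is $L$.*

*Moreover, $L=D$ if $m\ge5p$. If $m<5p$, then $L\ge(1-2/\sqrt m)D$, and $L=D$ whenever*
$$f^*=\frac{(m-p)(1-r)^2}{2r}$$
*is an integer.*

*Proof.* Fix an integer $f\in[0,p]$. Partition $\mathcal S$ into $\mathcal K,\mathcal N,\mathcal N'$, of sizes $m-2p+2f$, $p-f$ and $p-f$. Let $\mathcal M=\mathcal K\cup\mathcal N$, and let $\mathcal R$ be the reflection in the affine hull of $\{e_i:i\in\mathcal K\}$. Put $z_i=e_i$ on $\mathcal M$. Pair each $i\in\mathcal N$ with an $i'\in\mathcal N'$, and put $z_{i'}=\mathcal Re_i$.

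For each $\mathcal F\subset\mathcal K$ of size $f$, let $\mathcal B=\mathcal M\setminus\mathcal F$, so that $|\mathcal B|=m-p$. The vectors $\bar e_{\mathcal S}-\bar e_{\mathcal B}$ and $\bar e_{\mathcal B}-\bar e_{\mathcal M}$ are orthogonal to the affine hull of $\{e_i:i\in\mathcal B\}$. Their squared norms are
$$\frac1{m-p}-\frac1m\qquad\text{and}\qquad\frac1{m-p}-\frac1{m-p+f}.$$
If $f>0$, an isometry of $\Pi$ that fixes this hull pointwise therefore moves $(e_1,\dots,e_m)$ to a simplex with centroid
$$c_{\mathcal F}=\bar e_{\mathcal B}+\mu(\bar e_{\mathcal B}-\bar e_{\mathcal M}),\qquad \mu=\sqrt{\frac{p(m-p+f)}{mf}} .$$
If $f=0$, keep the simplex $(e_1,\dots,e_m)$. In both cases the simplex agrees with $z$ on $\mathcal B$. Its image under $\mathcal R$, with paired labels exchanged, agrees with $z$ on $(\mathcal K\setminus\mathcal F)\cup\mathcal N'$. Take all these simplices and their images as the family.

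The midpoint of $c_{\mathcal F}$ and $\mathcal Rc_{\mathcal F}$ lies in the affine hull of $\{e_i:i\in\mathcal K\}$. By symmetry over $\mathcal F$, the average centroid is $\bar e_{\mathcal K}$. Using $\langle\bar e_{\mathcal J},\bar e_{\mathcal J'}\rangle=|\mathcal J\cap\mathcal J'|/(|\mathcal J||\mathcal J'|)$, we find for $f>0$ that
$$\|c_{\mathcal F}-\bar e_{\mathcal K}\|^2=\frac1{|\mathcal K|}-\frac1m+\frac{2(1+\mu)f}{|\mathcal K|(m-p)}=\Lambda(f).$$
For $f=0$ the squared distance is $1/|\mathcal K|-1/m=\Lambda(0)$. Choosing the best $f$ proves the first claim.

Join $i$ and $j$ when $\|z_i-z_j\|^2\ne2$. Theorem 1 then gives one point within squared distance $D$ of every centroid in the family, so $L\le D$. If $m\ge5p$, then $\Lambda(p)=D$.

Now let $m<5p$, so that $0<f^*<p$. At $f=f^*$ we have $m-2p+2f=m(1-r)/r$, and the bracket in $\Lambda$ equals $1/r$. Hence $\Lambda(f^*)=D$. The bracket increases in $f$, and $D=rV\ge V/2$, so
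$$\Lambda(\lceil f^*\rceil)\ge D-\frac{2V}{m-2p}\ge\Big(1-\frac4{m-2p}\Big)D .$$
Also $D=\frac{p+\sqrt{p(m-p)}}{m(m-2p)}\le\frac1{m-2p}$, so
$$\Lambda(0)=\frac1{m-2p}\Big(1-\frac{m-2p}m\Big)\ge\Big(1-\frac{m-2p}m\Big)D .$$
The smaller of $4/(m-2p)$ and $(m-2p)/m$ is at most $2/\sqrt m$. ∎

**Remark 1.** The construction divides the attacker's budget. A group of $f$ sensors passes every test while pulling the average away from the true centroid. The other $p-f$ sensors present a mirror image of $p-f$ benign ones, and the estimator cannot tell which of the two groups to trust. The best real value of $f$ falls below $p$ exactly when $p/m>1/5$.

## 4. Performance Analysis

We now return to the dynamical system.

### 4.1 Without attacks

Let $\tilde\Delta_{ij}$ be the statistic $\Delta_{ij}$ computed from the clean local estimates.

**Lemma 3.** *Almost surely, $|\tilde\Delta_{ij}(t)|\le c_0t^{4/5}$ for all $i\ne j$ and all large $t$. For each $\delta>0$ and all sufficiently large $c_0$, these inequalities hold for every $t$ with probability at least $1-\delta$. On that event, if there is no attack, the estimator (3) equals $\hat x_{KF}(k)$ for every $k$.*

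*Proof.* The process $\tilde x_i-\tilde x_j=\eta_i-\eta_j$ is centered Gaussian. Its covariance converges geometrically to $2B$, and its autocovariances decay geometrically. So $\tilde\Delta_{ij}(t)$ has bounded mean and variance $O(t)$.

The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. Hence $\mathbb E\tilde\Delta_{ij}(t)^4=O(t^2)$, and
$$\Pr\big(|\tilde\Delta_{ij}(t)|>c_0t^{4/5}\big)=O(c_0^{-4}t^{-6/5}).$$
The Borel–Cantelli lemma and a union bound give the first two claims. When the graph has no edges, every $\omega_i$ equals one and (3) is the plain average. ∎

### 4.2 Under attacks

**Theorem 3 (Optimal damage).** *Consider any plant of Section 2.1, with a fixed compromised set and $1\le p<m/2$.*

*(i) For every $c_0>0$, almost surely, the estimator (3) has $J\le Db$ under all attacks simultaneously.*

*(ii) For every translation-invariant estimator, even a randomized or noncausal one, some attack gives $\mathbb EJ\ge Lb$. In this attack each compromised sensor reports a fixed affine combination of the current clean local estimates.*

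*Hence the minimax expected damage of translation-invariant estimators equals $Db$ if $m\ge5p$, or if $m<5p$ and $f^*$ is an integer. It always lies between $(1-2/\sqrt m)Db$ and $Db$.*

*Proof.* (i) Work on the almost sure event of Lemma 3, which does not depend on the attack. Discard the finitely many dyadic blocks $[2^a,2^{a+1})$ whose tests involve a time at which some clean statistic exceeds its threshold. These blocks do not affect $J$. In the remaining blocks no edge joins two benign sensors.

Within a block the graph only gains edges. So the remaining times up to $N$ split into at most $m^2(1+\log_2N)$ intervals, each lying in one block and having a constant graph.

Fix such an interval $[k_1,k_2]$, of length $\ell$. Stack each of the $m$ clean sequences and the $p$ forged sequences over the interval into a single vector. Call a pair of these $m+p$ vectors *controlled* if both are clean, or if they are the reports of two nonadjacent sensors. A controlled pair passes its test at times $k_1-1$ and $k_2$. Its squared distance is thus $2b\ell+E_{xy}$, where
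$$|E_{xy}|\le\gamma:=2c_0N^{4/5}.$$

Set $E_{xy}=0$ for all other pairs and on the diagonal. The matrix $m\gamma I+E/2$ is diagonally dominant, so it is the Gram matrix of some $m+p$ vectors. Append these to the stacked vectors as extra coordinates. Every controlled pair now has squared distance exactly $2(b\ell+m\gamma)$, and the fusion error has not decreased. After rescaling, Theorem 1 gives
$$\sum_{k=k_1}^{k_2}\|\hat x(k)-\hat x_{KF}(k)\|^2\le D(b\ell+m\gamma).$$
The sum over all intervals is at most $DbN+O(N^{4/5}\log N)$, which proves (i).

(ii) For $v\in\mathbb R^m$, write $\eta[v]=\sum_lv_l\eta_l$. The joint law of such processes depends only on the Gram matrix of their coefficient vectors. In particular, Lemma 3 implies that the time average of $\|\eta[v](k)\|^2$ tends to $b\|v\|^2$ almost surely.

Take the points of Theorem 2, now denoted $z_i^\circ$, and its simplices $s^{(j)}$, with centroids $c^{(j)}$ and average centroid $\bar c$. Each simplex spans $\Pi$, so there are unique affine representations $z_i^\circ=\sum_l\Theta^{(j)}_{il}s_l^{(j)}$. In attack $j$, sensor $i$ reports
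$$z_i(k)=\sum_l\Theta^{(j)}_{il}\tilde x_l(k).$$
This changes at most $p$ sensors.

The family $(\tilde x_l-\hat x_{KF})_l$ has the same law as $(\eta[s^{(j)}_l-c^{(j)}])_l$. Hence $(z_i-\hat x_{KF})_i$ has the law of $(\eta[z_i^\circ]-\eta[c^{(j)}])_i$. By translation invariance, $\hat x-\hat x_{KF}$ has the law of
$$Y-\eta[c^{(j)}],\qquad Y=g(\eta[z_1^\circ],\dots,\eta[z_m^\circ]).$$
The process $Y$ does not depend on $j$. At every time,
$$\operatorname{avg}_j\big\|Y-\eta[c^{(j)}]\big\|^2\ge\operatorname{avg}_j\big\|\eta[c^{(j)}-\bar c]\big\|^2 .$$
The time average of the right side tends to $Lb$ almost surely. A finite average of upper limits is at least the upper limit of the average. Taking expectations, some attack $j$ has $\mathbb EJ\ge Lb$. ∎

The next theorem limits what can be gained by giving up invariance.

**Theorem 4 (Arbitrary estimators).**

*(i) For every $m$, $p$ and $\epsilon>0$, there is a scalar plant on which every estimator has $\mathbb EJ\ge(1-\epsilon)Lb$ under some attack.*

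*(ii) On any plant, suppose an estimator has $J=0$ almost surely without attacks. Then an attacker who knows the noises of the compromised sensors can force $J=4pb/m^2$ almost surely. For $m\ge5p$ this equals $(1-p/m)Db$.*

*Proof.* (i) Take $A=0$, $C=R=1$ and $Q=\varsigma^2$. Then $\tilde x_i=\sqrt b\,(x+\varepsilon_i)$ for $k\ge1$. The process $\eta_0=\sqrt b\,x/\varsigma$ is a further independent copy of the $\eta_i$. So $\tilde x_i=\eta[e_i']$, where $e_i'=\varsigma e_0+e_i\in\mathbb R^{m+1}$.

Repeat the construction of Theorem 2 inside the span of the $e_i'$, with linear spans in place of affine hulls. Thus $\mathcal R$ is the reflection in the span of $\{e_i':i\in\mathcal K\}$. For $f>0$, the simplex for $\mathcal F$ is the image of $(e_i')$ under an orthogonal map that fixes the span of $\{e_i':i\in\mathcal B\}$ pointwise. This map turns the normal component of $\bar e'_{\mathcal S}$ opposite to that of $\bar e'_{\mathcal M}$.

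Each simplex now has the same Gram matrix as $(e_i')$. Define attack $j$ by the linear representation of the reported points in that simplex. Then $(z,\hat x_{KF})$ has the law of $(\eta[z^\circ],\eta[c^{(j)}])$. The averaging argument of Theorem 3(ii) therefore applies without invariance.

After translation by $-\varsigma e_0$, the span of $\{e_i':i\in\mathcal J\}$ is the affine hull of $\{e_i:i\in\mathcal J\}$ plus the direction $e_0+\bar e_{\mathcal J}/\varsigma$. As $\varsigma\to\infty$ this direction tends to $e_0$, and the orthogonal projections converge. So the translated centroids converge to those of Theorem 2, and their mean squared spread tends to $L$.

(ii) Let $a_i=-2\eta_i$ for $i\in\mathcal I$. The reports have the same law as clean data, so the long-run mean-square distance from $\hat x$ to their plain average is zero. That average differs from $\hat x_{KF}$ by $-\frac2m\sum_{i\in\mathcal I}\eta_i$, whose power is $4pb/m^2$. ∎

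Finally, we compare with the estimator of [1]. In each coordinate, its output solves $\sum_i\psi(z_i-\hat x)=0$, where $\psi$ clips its argument to $[-\lambda/2,\lambda/2]$.

**Proposition 1.** *For every $\lambda>0$, some attack on the estimator of [1] gives*
$$J\ge\frac{np^2\lambda^2}{4(m-p)^2}.$$

*Proof.* Fix a time and a coordinate. Since $p<m-p$, every solution lies within $\lambda/2$ of the range of the benign values. Very large positive or negative forged values therefore produce solutions $x^\pm$ with
$$\sum_{i\notin\mathcal I}\psi(\tilde x_i-x^\pm)=\mp p\lambda/2 .$$
As $\psi$ is 1-Lipschitz, any two such solutions satisfy $|x^+-x^-|\ge p\lambda/(m-p)$. So one of the two signs forces a distance of at least $p\lambda/(2(m-p))$ from the Kalman estimate. The attacker chooses that sign at each time and in each coordinate. ∎

**Remark 2.** The condition for Kalman recovery in [1] is $\max_i\|\tilde x_i-\hat x_{KF}\|_1\le\lambda/2$. For a scalar state in steady state, it holds with probability at least $1/2$ only if $\lambda/2\ge(1-o(1))\sqrt{2b\ln m}$ as $m\to\infty$. With this tuning and $m\ge5p$, the worst-case damage of [1] exceeds $Db$ by a factor of at least $(1/2-o(1))\,p\ln m$.

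## 5. Numerical Results

The table evaluates the formulas in units of $b$. The column $\Lambda(p)$ is the lower bound from attacks that pass every pairwise test.

| $m$ | $p$ | $\Lambda(p)$ | Lower bound $L$ | Upper bound $D$ |
|---|---|---|---|---|
| 5 | 1 | 0.2 | 0.2 | 0.2 |
| 100 | 10 | 0.00444 | 0.00444 | 0.00444 |
| 52 | 16 | 0.0342 | 0.0385 | 0.0385 |
| 5 | 2 | 0.533 | 0.8 | 0.890 |
| 100 | 45 | 0.0327 | 0.0916 | 0.0947 |

For $(m,p)=(52,16)$ we have $f^*=3$, and the minimax damage of translation-invariant estimators is exactly $b/26$. The extremal attack hides three sensors and uses thirteen to mirror benign ones. The pair $(5,2)$ is the one simulated in [1].

## 6. Concluding Remarks

For identical sensors and a fixed compromised set, we have found the least long-run mean-square damage of translation-invariant fusion. The value is exact for $m\ge5p$, and is determined within a factor $1-2/\sqrt m$ for $2p<m<5p$. Under this criterion, recovering the Kalman filter with high probability costs nothing, since a larger threshold affects only the transient.

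The criterion does not control the peak error at a single time, and we make no optimality claim about that error. Two questions remain open. The first is whether the value is exactly $Lb$ when $m<5p$ and $f^*$ is not an integer. The second is what replaces (1) for non-identical sensors.

## References

[1] D. Han, Y. Mo and L. Xie. Robust state estimation against sparse integrity attacks. arXiv preprint, January 2016.

[2] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 2014.

[3] X. Liu, Y. Mo and E. Garone. Local decomposition of Kalman filters and its application for secure state estimation. *IEEE Trans. Automatic Control*, 2021.

[4] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi and P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. arXiv:1510.02462.

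[5] X. Ren, Y. Mo, J. Chen and K. H. Johansson. Secure state estimation with Byzantine sensors: A probabilistic approach. arXiv:1903.05698.

[6] S. Chen, J. Ding, M. Majid and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. *STOC*, 2026.

[7] V. Iverson, G. Kamath, A. Mouzakis and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

[8] Z. Guo, D. Shi, K. H. Johansson and L. Shi. Optimal linear cyber-attack on remote state estimation. *IEEE Trans. Control of Network Systems*, 2017.

[9] S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010.

[10] A. T. Dahbura and G. M. Masson. An $O(n^{2.5})$ fault identification algorithm for diagnosable systems. *IEEE Trans. Computers*, 1984.

[11] A. Goel, M. Kapralov and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.
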